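# Recovery Guarantees for One-hidden-layer Neural Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the global convergence theorem of Zhong, Song, Jain, Bartlett and Dhillon for one-hidden-layer neural networks (1NNs) with Gaussian inputs and smooth homogeneous activations. The theorem says that a tensor method followed by gradient descent finds the true parameters from a number of samples that is nearly linear in the dimension and logarithmic in the precision. We give a short proof, whose only non-elementary ingredient is the matrix Rosenthal inequality. Its main device is to contract the third Hermite moment with the dual basis of the weights, which gives both the curvature of the risk and the span of the weights. The sample complexity is $d\log(1/\epsilon)\cdot\mathrm{poly}(\log d,k,\kappa)$, where $d$ is the dimension, $k$ the width, $\epsilon$ the precision and $\kappa$ the condition number of the weight matrix. The original bound has, in place of $\kappa$, a quantity that can be as large as $\kappa^{k-1}$.

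## 1 Introduction

Recovering a planted network from Gaussian examples is a standard test for the theory of non-convex learning. The main theorem of [ZSJ+17], their Theorem 6.1, solves this problem for smooth homogeneous activations with nearly linear dependence on the dimension.

Its proof is long. The local part reduces the population Hessian to the orthogonal case, bounds the empirical Hessian block by block, and extends the bound along a segment through a grid of anchor points. The initialization part treats moments of orders two, three and four separately, and relies on an external theorem about tensor factorization.

We prove the theorem without these steps. We first observe that its hypotheses force the activation to be a multiple of $z|z|+bz^2$, whose first and third Hermite coefficients never vanish. Our contributions are then the following.

1. We bound the population Hessian from below by differentiating one moment identity (Lemma 4.1). Linear convergence follows from concentration of the gradient alone (Theorem 4.2).
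2. We give a tensor initialization with a single, self-contained analysis for all these activations (Theorem 5.1). It dispenses with the convention of [ZSJ+17] that the inner products of a random vector with the weights count as constants.
3. Together these give the global convergence theorem, with polynomial dependence on the ordinary condition number (Theorem 6.1).

The gradient phase is that of [ZSJ+17]. The initialization keeps their three stages (subspace, reduced tensor, magnitudes and signs), but implements them differently.

## 2 Related Work

We group earlier work by the problem it solves and by the tools we take from it.

### 2.1 Recovery Guarantees

The closest work is [ZSJ+17], to which we owe the statement, the two-phase algorithm and the reduction to a $k$-dimensional tensor. Their use of moment tensors builds on [JSA15]. [ZYWG19] treat ReLU networks without resampling, and quote both the Hessian bound and the initialization from [ZSJ+17]. [FCL20] adopt that initialization for the cross-entropy loss.

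[GLM18, ATV21] learn ReLU networks through Hermite expansions, and [Zhe26, DDWZ26] learn positive combinations of ReLUs in polynomial time. These works aim at polynomial complexity, which is a different goal from the $d\log(1/\epsilon)$ bound considered here.

### 2.2 Techniques

1) *Local analysis.* [GLM18] write the population risk as a sum of tensor errors. Lower bounds from one Hermite level, or from Hermite test functions, appear in [OS20, ZGJ21]. Comparing a resampled update with its population version is standard [BWY17]. We keep the iterates in the basin by the stopped supermartingale argument of [TV19], applied to a high moment.

2) *Subspace estimation.* Using known directions to expose new ones is a familiar idea for multi-index models [CM20, DKL+23, DIKZ25, DLB25]. Lemma E.2 is a version in which the error does not grow from round to round. Lemma E.1 follows the analysis of randomized power iteration in [HMT11].

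3) *Decomposition and boosting.* We use simultaneous diagonalization [Har70, LRA93], with a perturbation argument in the manner of [BCMV14]. We raise the success probability by the metric median of [NY83, HS16].

We prove the versions of these tools that we need.

**Roadmap.** Section 3 sets up the model. Sections 4 and 5 state the local and the initialization guarantees, and Section 6 combines them. The appendices contain the remaining proofs.

## 3 Problem Formulation

We observe a set $S$ of independent samples $(x,y)$ with

$$x\sim\mathcal N(0,I_d),\qquad y=\sum_{i=1}^k v_i^*\,\phi(w_i^{*\top}x),$$

where $W^*=[w_1^*,\dots,w_k^*]$ has singular values $\sigma_1\ge\dots\ge\sigma_k>0$. Put $\kappa=\sigma_1/\sigma_k$ and $\lambda=\prod_i(\sigma_i/\sigma_k)$, so that $\kappa\le\lambda$.

The activation is homogeneous: for some $p$, we have $\phi(sz)=s^{p+1}\phi(z)$ for all $s>0$. As in [ZSJ+17], we use this to normalize $v_i^*\in\{-1,1\}$. If $\phi$ is odd, then $(w,v)$ and $(-w,-v)$ define the same neuron, and we follow them in taking $v_i^*=1$. We need three properties.

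**Property 3.1.** $\phi$ is non-decreasing.

**Property 3.2.** $\phi'$ is not constant.

**Property 3.3.** $\phi$ is differentiable and $\phi'$ is Lipschitz.

These follow from Properties 3.1, 3.2 and 3.3(a) of [ZSJ+17], respectively. For the second, note that their quantity $\rho(\sigma)$ is positive and is at most the variance of $\phi'(\sigma z)$ for $z\sim\mathcal N(0,1)$. We do not need their Assumption 5.3.

**Lemma 3.4.** *A homogeneous activation with Properties 3.1–3.3 has the form $\phi(z)=a(z|z|+bz^2)$, with $a>0$ and $|b|\le1$. In particular, $p=1$.*

See Appendix C for the proof. Squared ReLU is the case $b=1$.

Throughout, $c$ and $C$ denote small and large positive constants that may change from line to line. They, and the coefficients of every $\mathrm{poly}(\cdot)$, depend only on $\phi$. Given a confidence parameter $t\ge1$, we set

$$q=2\lceil t\log(2d)\rceil .$$

## 4 Positive Definiteness and Local Convergence

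In this section $v^*$ is known. Write $\mathbb E_S$ for the average over $S$. Define the residual and its gradient in $W$ by

$$r_W(x)=\sum_{i=1}^k v_i^*\phi(w_i^\top x)-y,\qquad J_W(x)=\big[\,v_i^*\phi'(w_i^\top x)\,x\,\big]_{i\in[k]}\in\mathbb R^{d\times k}.$$

The empirical risk is $\widehat f_S(W)=\frac12\mathbb E_S[r_W^2]$, and its gradient is $\mathbb E_S[r_WJ_W]$. The population Hessian at the ground truth is the self-adjoint operator $H$ on $\mathbb R^{d\times k}$ given by

$$HZ=\mathbb E\big[\langle J_{W^*},Z\rangle J_{W^*}\big].$$

**Lemma 4.1** (Spectrum of the population Hessian). *We have $\mu I\preceq H\preceq Ck\sigma_1^2I$, where $\mu=c\sigma_1^2/(k\kappa^8)$.*

**Theorem 4.2** (Local linear convergence). *Let $R=c\sigma_1/(k^{3/2}\kappa^8)$ and $0<\eta\le c/(k\sigma_1^2)$. Fix $W^{(0)}$ with $\|W^{(0)}-W^*\|_F\le R/3$, and let*

$$W^{(s+1)}=W^{(s)}-\eta\nabla\widehat f_{S_{s+1}}(W^{(s)}),$$

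*where $S_1,\dots,S_T$ are independent batches, each of size at least $Cdq^8k^4\kappa^{16}$. Then, with probability at least $1-e^{-q}$,*

$$\|W^{(s)}-W^*\|_F\le(1-\eta\mu/2)^sR\qquad\text{for all } s\le T.$$

Both statements are proved in Appendix D.

## 5 Initialization by Tensor Methods

### 5.1 Preliminary

Let $\mathrm{He}_1(x)=x$ and $\mathrm{He}_2(x)=xx^\top-I$. Let $\mathrm{He}_3(x)$ be the symmetric third-order tensor with

$$\mathrm{He}_3(x)(I,I,z)=(z^\top x)(xx^\top-I)-zx^\top-xz^\top. \tag{1}$$

Define $M_j=\mathbb E[y\,\mathrm{He}_j(x)]$, and put

$$\gamma=2\sqrt{2/\pi},\qquad u_i=v_i^*w_i^*/\|w_i^*\|,\qquad m_i=\gamma\|w_i^*\|^2 .$$

After dividing the labels by $a$, we may take $a=1$. Claim C.1 then gives

$$M_1=\sum_i m_iu_i,\qquad M_2=2b\sum_i v_i^*\|w_i^*\|^2u_iu_i^\top,\qquad M_3=\sum_i m_iu_i^{\otimes3}. \tag{2}$$

For $V\in\mathbb R^{d\times k}$ with orthonormal columns $z_1,\dots,z_k$, and for $g\in\mathbb R^k$, define

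$$A(V)=\big[M_1,\ M_3(I,I,z_1),\ \dots,\ M_3(I,I,z_k)\big],\qquad B_g=V^\top M_3(I,I,Vg)\,V .$$

The columns of $A(V)$ lie in the span of the weights, so its rank is at most $k$. A hat on $M_j$, $A$ or $B_g$ denotes the empirical version.

The distance $\mathrm{dist}((W,v),(W',v'))$ is the least value of $\|W-W'\|_F$ over the relabelings of the second network that make $v'=v$. It is infinite if there is no such relabeling. It satisfies the triangle inequality, and a minimum-weight matching computes it in time $O(k^2d)$.

### 5.2 Algorithm

The matrix $A(V)$ reveals each weight that has a noticeable projection on $V$. Its column $M_1$ points partly toward some remaining weight. We therefore replace $V$ repeatedly by the leading subspace of $A(V)$, and then decompose the third moment inside $V$.

**Algorithm 1** (Initialization).

*Procedure* Candidate$(S)$:

1. Split $S$ into equal batches $S_0,\dots,S_{k+1}$. Set $V_0=[e_1,\dots,e_k]$ and $L=\lceil C\log(2d)\rceil$.
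2. For $s=0,\dots,k$, let $\widehat A$ be the estimate of $A(V_s)$ from $S_s$. Draw a standard Gaussian $G\in\mathbb R^{d\times k}$, and let $V_{s+1}\in\mathbb R^{d\times k}$ be the orthonormal factor in a QR decomposition of $(\widehat A\widehat A^\top)^LG$.
3. Set $V=V_{k+1}$, and estimate all further moments from $S_{k+1}$. Draw independent $g,g'\sim\mathcal N(0,I_k)$. Let $\widehat u_1,\dots,\widehat u_k$ be the images under $V$ of unit eigenvectors of $\widehat B_g\widehat B_{g'}^{-1}$, one for each eigenvalue.
4. Let $\widehat\xi_i^\top$ be the rows of the pseudoinverse of $[\widehat u_1,\dots,\widehat u_k]$, and let $\widehat m_i=\widehat\xi_i^\top\widehat M_1$. With $\mathrm{sign}(0)=1$, return
$$\widehat v_i=\mathrm{sign}\big(b\,\widehat\xi_i^\top\widehat M_2\widehat\xi_i\big),\qquad \widehat w_i=\widehat v_i\,\mathrm{sign}(\widehat m_i)\sqrt{|\widehat m_i|/\gamma}\;\widehat u_i .$$

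If Step 3 does not produce $k$ distinct real eigenvalues, return $\widehat w_i=0$ and $\widehat v_i=1$ for all $i$.

*Procedure* Initialization$(S)$:

1. Run Candidate independently on $4q$ equal parts of $S$.
2. For each candidate, find the least radius in $\mathrm{dist}$ within which more than half of the candidates lie.
3. Return a candidate with the smallest such radius.

### 5.3 Theoretical Analysis

**Theorem 5.1.** *Let $0<\zeta<1$ and $|S|\ge\zeta^{-2}d\cdot\mathrm{poly}(q,k,\kappa)$. Algorithm 1 runs in time $|S|\,d\cdot\mathrm{poly}(\log d,k)$. With probability at least $1-e^{-q}$, its output is within distance $\zeta\sigma_1$ of $(W^*,v^*)$.*

The proof is in Appendix E.

**Remark 5.2.** When $b\ne0$, one could take the subspace directly from $M_2$, as [ZSJ+17] do. When $b=0$, they use $M_3(I,I,\alpha)$ for a random $\alpha$ and treat $\alpha^\top u_i$ as a constant. For a random unit vector this number is of order $d^{-1/2}$, which costs another factor of $d$ in their sample bound. Step 2 avoids this loss.

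## 6 Global Convergence

**Algorithm 2** (Learning a 1NN).

1. Split $S$ into equal batches $S_0,\dots,S_T$.
2. Set $(W^{(0)},v^{(0)})=\text{Initialization}(S_0)$, and use $v^{(0)}$ for $v^*$ in the empirical risk.
3. For $s=0,\dots,T-1$, set $W^{(s+1)}=W^{(s)}-\eta\nabla\widehat f_{S_{s+1}}(W^{(s)})$.
4. Return $(W^{(T)},v^{(0)})$.

**Theorem 6.1** (Global convergence). *Let $\phi$ be homogeneous with Properties 3.1–3.3. Let $t\ge1$ and $0<\epsilon\le1/2$, and suppose that*

$$0<\eta\le\frac{c}{k\sigma_1^2},\qquad T\ge\frac{2\log(1/\epsilon)}{\eta\mu},\qquad |S|\ge dT\cdot\mathrm{poly}(\log d,t,k,\kappa).$$

*Then Algorithm 2 runs in time $|S|\,d\cdot\mathrm{poly}(\log d,k)$. With probability at least $1-d^{-t}$, up to a permutation of the hidden nodes,*

$$\|W^{(T)}-W^*\|_F\le\epsilon\|W^*\|_F\qquad\text{and}\qquad v^{(0)}=v^* .$$

*In particular, for $\eta=c/(k\sigma_1^2)$ it suffices to take*

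$$T=O\big(k^2\kappa^8\log(1/\epsilon)\big),\qquad |S|\ge d\log(1/\epsilon)\cdot\mathrm{poly}(\log d,t,k,\kappa).$$

*Proof.* Apply Theorem 5.1 to $S_0$ with $\zeta=R/(3\sigma_1)$. Condition on its success and apply Theorem 4.2. The final error is at most $e^{-\eta\mu T/2}R\le\epsilon\sigma_1\le\epsilon\|W^*\|_F$, and the failure probability is at most $2e^{-q}\le d^{-t}$. The gradient steps take time $O(|S|dk)$ in total. ∎

**Remark 6.2.** Since $p=1$, $|v_i^*|=1$ and $\kappa\le\lambda$, this gives the sample, iteration, time and probability bounds of [ZSJ+17, Theorem 6.1], for every activation that theorem covers. We have written out three dependencies that are implicit there. The step size carries a constant depending on $\phi$, as in their Theorem 4.4. A smaller step needs more iterations. Each iteration needs its own batch.

## 7 Conclusion

The global recovery guarantee for smooth homogeneous activations follows from explicit Hermite moments, the dual basis of the weights and one concentration inequality. The empirical Hessian plays no role, and the product $\lambda$ can be replaced by $\kappa$. [ZSJ+17] also prove local or initialization results for activations outside their global theorem, such as sigmoid and ReLU. We neither use nor reprove those results.

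## A Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|X\|_{L^\ell}=(\mathbb E\|X\|^\ell)^{1/\ell}$. The relation $f\lesssim g$ means $f\le Cg$. Running times count arithmetic operations, and a $k\times k$ eigenproblem is charged $\mathrm{poly}(k)$.

Once Lemma 3.4 is proved, we assume $a=\sigma_1=1$. Dividing $\phi$ and the labels by $a$ only changes the constant in the step size. Replacing $(W^*,\eta)$ by $(sW^*,\eta/s^2)$ multiplies every candidate weight and every iterate by $s$.

Let $U=[u_1,\dots,u_k]$, and let $\xi_i^\top$ be the rows of $(U^\top U)^{-1}U^\top$. These form the *dual basis*: $\xi_i^\top u_j=\mathbf 1_{i=j}$. Since $1/\kappa\le\|w_i^*\|\le1$ and $1<\gamma<2$,

$$\sigma_k(U)\ge1/\kappa,\qquad\|\xi_i\|\le\kappa,\qquad\kappa^{-2}\le m_i\le2. \tag{3}$$

## B Preliminaries

We use the Gaussian moment bounds $\|z^\top x\|_{L^\ell}\le\sqrt\ell\,\|z\|$ and $\|x\|_{L^\ell}\le\sqrt{\ell d}$ for $\ell\ge2$.

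The next fact is [CGT12, Theorem A.1], applied to the Hermitian dilation after symmetrization. See also [MW19, Lemma 3.1].

**Fact B.1** (Matrix Rosenthal inequality). *Let $X_1,\dots,X_n$ be independent copies of a random $d_1\times d_2$ matrix $X$, and let $q\ge2\log(d_1+d_2)$ be an even integer. With $\nu=\max\{\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\}$,*

$$\Big\|\frac1n\sum_{j=1}^nX_j-\mathbb EX\Big\|_{L^q}\lesssim\sqrt{q\nu/n}+q\,n^{1/q-1}\|X\|_{L^q}.$$

Every sampling error in this paper is handled by the following consequence.

**Lemma B.2.** *Let $Y$ be $x$ or $xx^\top-I$, let $h$ be a real function of $x$, and let $|S|=n\ge d$. Then*

$$\big\|\mathbb E_S[hY]-\mathbb E[hY]\big\|_{L^q}\lesssim q^2\sqrt{d/n}\;\|h\|_{L^{2q}} .$$

*Proof.* Apply Fact B.1 to $X=hY$. The image of a fixed unit vector under $Y$ or $Y^\top$ has $L^4$ norm $O(\sqrt d)$, so Cauchy–Schwarz gives $\nu\lesssim d\|h\|_{L^4}^2$. Since $\|Y\|\le1+\|x\|^2$, it also gives $\|X\|_{L^q}\lesssim qd\|h\|_{L^{2q}}$. Finally,

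$$dn^{1/q-1}=d^{1/q}(d/n)^{1-1/q}\le2\sqrt{d/n}.\qquad∎$$

## C Smooth Homogeneous Activations

*Proof of Lemma 3.4.* By homogeneity, $\phi(z)=a_+z^{p+1}$ for $z>0$ and $\phi(z)=-a_-|z|^{p+1}$ for $z<0$. If $\phi''$ vanished on both half-lines, the continuous function $\phi'$ would be constant. So on some half-line $|\phi''|$ is a nonzero multiple of $|z|^{p-1}$. This is bounded only if $p=1$. Monotonicity gives $a_\pm\ge0$. Take $a=(a_++a_-)/2$ and $b=(a_+-a_-)/(2a)$. ∎

**Claim C.1** (Hermite moments). *For $w\ne0$ and $j=1,2,3$, the moment $\mathbb E[\phi(w^\top x)\mathrm{He}_j(x)]$ equals, respectively,*

$$\gamma\|w\|\,w,\qquad 2b\,ww^\top,\qquad\gamma\,w^{\otimes3}/\|w\| .$$

*Proof.* Let $u=w/\|w\|$ and $z=u^\top x$. Averaging over the part of $x$ orthogonal to $u$ turns the three tensors into $zu$, $(z^2-1)uu^\top$ and $(z^3-3z)u^{\otimes3}$. Now use $\phi(w^\top x)=\|w\|^2(z|z|+bz^2)$, together with $\mathbb E|z|^3=\gamma$, $\mathbb Ez^4=3$ and $\mathbb E|z|^5=4\gamma$. ∎

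**Claim C.2** (Linearization). *Let $\Delta=W-W^*$ satisfy $\|\Delta\|_F\le1$. For all $Z\in\mathbb R^{d\times k}$ and $\ell\ge2$,*

$$\|\langle J_W,Z\rangle\|_{L^\ell}\lesssim\ell\sqrt k\,\|Z\|_F,\qquad\|\langle J_W-J_{W^*},Z\rangle\|_{L^\ell}\lesssim\ell\,\|\Delta\|_F\|Z\|_F, \tag{4}$$

$$\|r_W\|_{L^\ell}\lesssim\ell\sqrt k\,\|\Delta\|_F,\qquad\|r_W-\langle J_{W^*},\Delta\rangle\|_{L^\ell}\lesssim\ell\,\|\Delta\|_F^2. \tag{5}$$

*Proof.* The function $\phi'$ is $4$-Lipschitz and vanishes at $0$. So the two variables in (4) are bounded in absolute value by $4\sum_i|w_i^\top x||z_i^\top x|$ and $4\sum_i|\Delta_i^\top x||z_i^\top x|$, where $z_i$ and $\Delta_i$ are the columns of $Z$ and $\Delta$. Gaussian moments, $\|w_i\|\le2$ and Cauchy–Schwarz give (4). For (5), apply (4) inside $r_W=\int_0^1\langle J_{W^*+s\Delta},\Delta\rangle\,ds$. ∎

## D Local Convergence

### D.1 Main Result for Gradient Descent

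We deduce Theorem 4.2 from a bound on one step, which is proved in Section D.3.

**Lemma D.1** (One step). *Let $\eta$, $R$ and the batch size be as in Theorem 4.2, and put $\beta=1-\eta\mu/2$. For every fixed $W$ with $\|W-W^*\|_F\le R$,*

$$\mathbb E\,\|W-\eta\nabla\widehat f_S(W)-W^*\|_F^q\le\beta^q\|W-W^*\|_F^q .$$

*Proof of Theorem 4.2.* Let $X_s=\big(\|W^{(s)}-W^*\|_F/(\beta^sR)\big)^q$, and let $\tau$ be the first $s$ with $X_s>1$. Before time $\tau$ the iterate is within $R$ of $W^*$, and the next batch is independent of the past. By Lemma D.1, $X_{\min(s,\tau)}$ is a nonnegative supermartingale. Therefore

$$\Pr[\tau\le T]\le\mathbb EX_{\min(T,\tau)}\le X_0\le3^{-q}.\qquad∎$$

### D.2 Population Hessian at the Ground Truth

*Proof of Lemma 4.1.* Fix $Z=[z_1,\dots,z_k]$ and let $h=\langle J_{W^*},Z\rangle$, so that $\langle Z,HZ\rangle=\mathbb Eh^2$. The upper bound follows from (4).

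For the lower bound, differentiate the third identity of Claim C.1 at $w_j^*$ in the direction $z_j$. The bound $|\phi'(z)|\le4|z|$ justifies differentiating under the expectation. Multiply by $v_j^*$ and sum over $j$. With $\bar z_j=z_j-\frac13(u_j^\top z_j)u_j$, the result is

$$D:=\mathbb E[h\,\mathrm{He}_3(x)]=\gamma\sum_{j=1}^kv_j^*\|w_j^*\|\big(\bar z_j\otimes u_j\otimes u_j+u_j\otimes\bar z_j\otimes u_j+u_j\otimes u_j\otimes\bar z_j\big).$$

Each term has $u_j$ in at least one of its last two slots. Contracting both slots with $\xi_i$ therefore removes every $j\ne i$:

$$D(I,\xi_i,\xi_i)=\gamma v_i^*\|w_i^*\|\,(I+2u_i\xi_i^\top)\,\bar z_i .$$

The inverse of $I+2u_i\xi_i^\top$ is $I-\frac23u_i\xi_i^\top$, which has norm at most $2\kappa$. Hence

$$\|z_i\|\le\tfrac32\|\bar z_i\|\lesssim\kappa^2\|D(I,\xi_i,\xi_i)\|\lesssim\kappa^4\|h\|_{L^2}.$$

Here the first step uses the definition of $\bar z_i$, and the second uses $\|w_i^*\|\ge1/\kappa$. The last is Cauchy–Schwarz: by (1) and (3), $\mathrm{He}_3(x)(e,\xi_i,\xi_i)$ has $L^2$ norm $O(\kappa^2)$ for every unit vector $e$. Squaring and summing over $i$ gives $\|Z\|_F^2\lesssim k\kappa^8\,\mathbb Eh^2$. ∎

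### D.3 One Step of Gradient Descent

*Proof of Lemma D.1.* Let $\Delta=W-W^*$ and $n=|S|$. The error after the step is

$$(I-\eta H)\Delta-\eta\big(\mathbb E[r_WJ_W]-H\Delta\big)-\eta\big(\mathbb E_S[r_WJ_W]-\mathbb E[r_WJ_W]\big).$$

(I) *The linear term.* By Lemma 4.1 and the choice of $\eta$, we have $0\preceq I-\eta H\preceq(1-\eta\mu)I$. So the first term has Frobenius norm at most $(1-\eta\mu)\|\Delta\|_F$.

(II) *The linearization error.* For $\|Z\|_F=1$,

$$\big\langle\mathbb E[r_WJ_W]-H\Delta,Z\big\rangle=\mathbb E\big[r_W\langle J_W-J_{W^*},Z\rangle\big]+\mathbb E\big[(r_W-\langle J_{W^*},\Delta\rangle)\langle J_{W^*},Z\rangle\big]\lesssim\sqrt k\,\|\Delta\|_F^2,$$

by Cauchy–Schwarz and Claim C.2. Since $R$ is a small multiple of $\mu/\sqrt k$, the second term has Frobenius norm at most $\frac14\eta\mu\|\Delta\|_F$.

(III) *The sampling error.* Column $i$ of $r_WJ_W$ is $h_ix$, where $h_i=v_i^*r_W\phi'(w_i^\top x)$. By (5) and Cauchy–Schwarz, $\|h_i\|_{L^{2q}}\lesssim q^{3/2}\sqrt k\,\|\Delta\|_F$. Apply Lemma B.2 to each column, and add the squared errors in $L^{q/2}$. The Frobenius norm of the third term then has $L^q$ norm at most

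$$C\eta\,q^4k\sqrt{d/n}\,\|\Delta\|_F\le\tfrac14\eta\mu\|\Delta\|_F .$$

The triangle inequality in $L^q$ finishes the proof. ∎

## E Tensor Methods

In this appendix, $O^*(\delta)$ denotes a scalar, vector or matrix of norm at most $\delta\cdot\mathrm{poly}(k,\kappa)$. We assume $\delta\le1/\mathrm{poly}(k,\kappa)$ for a sufficiently large fixed polynomial.

### E.1 Main Result for Initialization

The proof combines the three lemmas in Sections E.2–E.4.

*Proof of Theorem 5.1.*

(I) *One candidate.* Let $n$ be the batch size in Candidate. Condition on $V_s$, which is independent of $S_s$, and let $z$ be one of its columns. Both $y$ and $y\,z^\top x$ have $L^{2q}$ norm $O(kq^{3/2})$. By (1) and Lemma B.2, the estimates of $M_1$, $M_2$ and $M_3(I,I,z)$ from $S_s$ each have expected error $O(kq^4\sqrt{d/n})$.

There are $(k+2)^2$ such estimates in all. If $n\ge C\delta^{-2}dk^6q^8$, Markov's inequality shows that their errors sum to at most $\delta$ with probability at least $0.99$. On this event, $\|\widehat A-A(V_s)\|\le\delta$ in every round. Also $\|\widehat B_g-B_g\|\le\delta\|g\|$ for all $g$, by linearity.

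Apply Lemma E.1 in each of the $k+1$ rounds, and then Lemmas E.2 and E.3. With probability at least $0.9$, the candidate is within distance $O^*(\delta)$ of the truth. Choose $\delta=\zeta/\mathrm{poly}(k,\kappa)$ so that this distance is at most $\zeta/3$. Call a candidate *good* if it is within $\zeta/3$ of the truth.

(II) *Selection.* By Hoeffding's inequality, more than half of the $4q$ candidates are good, except with probability $e^{-8q(0.4)^2}\le e^{-q}$. Every good candidate then has a majority within $2\zeta/3$, and hence so does the selected one. Its majority contains a good candidate, so the selected one is within $\zeta$ of the truth.

(III) *Running time.* By (1), $\widehat M_2$ and $\widehat M_3(I,I,z)$ can be applied to a vector in time $O(nd)$ without being formed. So $\widehat A\widehat A^\top$ can be applied in time $O(knd)$, and one candidate costs $nd\cdot\mathrm{poly}(\log d,k)$. The selection costs $O(q^2k^2d)$, which is $O(k^2|S|)$. ∎

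### E.2 Power Method

**Lemma E.1.** *Let $A$ and $\widehat A$ be fixed matrices with $d$ rows, with $\mathrm{rank}(A)\le k$ and $\|\widehat A-A\|\le\delta$. Obtain $V$ from $\widehat A$ as in Step 2, and let $Q=I-VV^\top$. Then $\|QA\|\le3\delta$ with probability at least $1-1/(100k)$.*

*Proof.* Let $K=\widehat A\widehat A^\top$, and let $\Gamma\in\mathbb R^{d\times k}$ hold its top $k$ orthonormal eigenvectors. The other eigenvalues of $K$ are at most $\delta^2$. Put $\Pi=I-G(\Gamma^\top G)^{-1}\Gamma^\top$. Since $QK^LG=0$ and $\Gamma^\top\Pi=0$,

$$\|QK^L\|=\|QK^L\Pi\|\le\delta^{2L}\|\Pi\| .$$

The matrix $\Gamma^\top G$ is a $k\times k$ standard Gaussian matrix. The norm of a row of its inverse is the reciprocal of the distance from one column to the span of the others, so it is distributed as $1/|\mathcal N(0,1)|$. A union bound and Markov's inequality give $\|(\Gamma^\top G)^{-1}\|\lesssim k^{5/2}$ and $\|G\|_F\lesssim k\sqrt d$ with the stated probability. Then $\|\Pi\|\lesssim d^4$.

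For a unit vector $z$ in the range of $Q$, Jensen's inequality gives

$$\|\widehat A^\top z\|^{2L}=(z^\top Kz)^L\le z^\top K^Lz\le Cd^4\delta^{2L}.$$

By the choice of $L$, we get $\|Q\widehat A\|\le2\delta$. Hence $\|QA\|\le3\delta$. ∎

### E.3 Subspace Spanned by the Weights

**Lemma E.2.** *Let $Q_s=I-V_sV_s^\top$, and suppose that $\|Q_{s+1}A(V_s)\|\le3\delta$ for $s=0,\dots,k$. Then $Q_{k+1}u_i=O^*(\delta)$ for every $i$.*

*Proof.* By (2), $M_3(I,I,z)\,\xi_i=m_i(u_i^\top z)u_i$. Apply $Q_{s+1}$, let $z$ run over the columns of $V_s$, and use (3). This gives

$$\|V_s^\top u_i\|\cdot\|Q_{s+1}u_i\|\le3\sqrt k\,\kappa^3\delta .$$

Let $F_s$ be the set of $i$ with $\|V_s^\top u_i\|\ge1/(4k\kappa^3)$. Then

$$\|Q_{s+1}u_i\|\le12k^{3/2}\kappa^6\delta\qquad\text{for all } i\in F_s. \tag{6}$$

Since $\delta$ is small, (6) implies $F_s\subseteq F_{s+1}$.

Suppose $F_s\ne[k]$, and consider

$$M_1'=\sum_{i\notin F_s}m_iu_i=M_1-\sum_{i\in F_s}m_iu_i .$$

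The first expression and (3) give $\|M_1'\|\ge\kappa^{-3}$. The second, with (6) and $\|Q_{s+1}M_1\|\le3\delta$, gives $Q_{s+1}M_1'=O^*(\delta)$. Hence $\|V_{s+1}^\top M_1'\|\ge\kappa^{-3}/2$. Since every $m_i$ is at most $2$, some $i\notin F_s$ lies in $F_{s+1}$.

So the sets grow strictly until they equal $[k]$, and $F_k=[k]$. The lemma is (6) with $s=k$. ∎

### E.4 Directions, Magnitudes and Signs

**Lemma E.3.** *Suppose that $(I-VV^\top)U=O^*(\delta)$, that $\widehat M_1$ and $\widehat M_2$ have errors at most $\delta$, and that $\|\widehat B_g-B_g\|\le\delta\|g\|$ for all $g$. With probability at least $0.99$ over $g$ and $g'$, Steps 3 and 4 return $\widehat v=v^*$ and $\widehat W=W^*+O^*(\delta)$, up to a permutation.*

*Proof.* (I) *The exact matrices.* Let $\widetilde U=V^\top U$, with columns $\widetilde u_i$. Since $V\widetilde U=U+O^*(\delta)$, we have $\sigma_k(\widetilde U)\ge1/(2\kappa)$ and $1/2\le\|\widetilde u_i\|\le1$. By (2), $B_g=\widetilde U\,\mathrm{diag}(m_i\widetilde u_i^\top g)\,\widetilde U^\top$. Therefore

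$$B_gB_{g'}^{-1}=\widetilde U\,\mathrm{diag}(\theta)\,\widetilde U^{-1},\qquad\theta_i=\frac{\widetilde u_i^\top g}{\widetilde u_i^\top g'} .$$

Given $g'$ and $i\ne j$, the difference $\theta_i-\theta_j$ is a centered Gaussian with standard deviation at least $\sigma_k(\widetilde U)/\|g'\|$. Use $\Pr[|\mathcal N(0,1)|\le s]\le s$, Markov's inequality and a union bound. With probability at least $0.99$, all of

$$\|g\|,\qquad\|g'\|,\qquad|\widetilde u_i^\top g'|^{-1},\qquad|\theta_i-\theta_j|^{-1}\quad(i\ne j)$$

are at most $\mathrm{poly}(k,\kappa)$. The same then holds for $\|B_g\|$ and $\|B_{g'}^{-1}\|$.

(II) *Directions.* We use the bound $\|\widehat B^{-1}-B^{-1}\|\le2\|B^{-1}\|^2\|\widehat B-B\|$, valid when $\|B^{-1}\|\|\widehat B-B\|\le1/2$. It gives

$$\widehat B_g\widehat B_{g'}^{-1}=\widetilde U\big(\mathrm{diag}(\theta)+E\big)\widetilde U^{-1}$$

for a real matrix $E=O^*(\delta)$. The Gershgorin discs of $\mathrm{diag}(\theta)+E$ are disjoint, so each contains exactly one eigenvalue $\widehat\theta_i=\theta_i+O^*(\delta)$. This eigenvalue is real, because its conjugate lies in the same disc.

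A real unit eigenvector $z$ of $\mathrm{diag}(\theta)+E$ for $\widehat\theta_i$ satisfies $(\widehat\theta_i-\theta_j)z_j=(Ez)_j$. Thus $z_j=O^*(\delta)$ for $j\ne i$, and $z=\pm e_i+O^*(\delta)$. Since $\widehat u_i$ is a unit multiple of $V\widetilde Uz$, there is a sign $\omega_i$ with

$$\widehat u_i=\omega_iu_i+O^*(\delta).$$

(III) *Magnitudes and signs.* The same bound on inverses, applied to the Gram matrix of the vectors $\omega_iu_i$, gives $\widehat\xi_i=\omega_i\xi_i+O^*(\delta)$. Then (2) yields

$$\widehat m_i=\omega_im_i+O^*(\delta),\qquad\widehat\xi_i^\top\widehat M_2\widehat\xi_i=2b\,v_i^*\|w_i^*\|^2+O^*(\delta).$$

Both $m_i$ and $\|w_i^*\|^2$ are at least $\kappa^{-2}$. Hence $\mathrm{sign}(\widehat m_i)=\omega_i$, and $\widehat v_i=v_i^*$ if $b\ne0$. If $b=0$, then $\widehat v_i=1=v_i^*$ by our conventions. Finally,

$$\widehat w_i=v_i^*\sqrt{m_i/\gamma}\;u_i+O^*(\delta)=w_i^*+O^*(\delta).\qquad∎$$
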